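# Monotonicity of the Bayes estimate of the precision matrix in graphical Gaussian models with edge and vertex symmetries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: In the saturated Gaussian model with a Wishart prior, the posterior mean of the precision matrix decreases in the Loewner order when the scatter matrix increases. We ask for which coloured graphs the mean of the coloured $G$-Wishart has this property. For any fixed shape parameter $\delta>2$, it does if and only if the space of matrices obeying the zero and symmetry constraints is closed under squaring. In particular, the graph must be a disjoint union of complete graphs.

For $\delta=2$, the property holds if and only if the cone of precision matrices is symmetric. More generally, we prove that a proper semialgebraic convex cone is symmetric as soon as its Vinberg $*$-map is order-reversing. The characterizations of Kai and of Walsh require the inverse map to be order-reversing too. A coloured star shows that the threshold $\delta=2$ is sharp. For $\delta\ge2$, we also bound the factor by which the mean can increase.

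## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $p$ vertices, and let $\mathcal G$ be a colouring of its vertices and edges. The RCON model of Højsgaard and Lauritzen [2008] consists of the distributions $N(0,K^{-1})$ in which $K$ has zeros at the missing edges and equal entries within each colour class. These constraints define a linear space $L_{\mathcal G}$, whose positive definite elements form a cone $P_{\mathcal G}$. Massam, Li and Gao [2015] introduced the conjugate prior for this model, the coloured $G$-Wishart, with density proportional to
$$|K|^{(\delta-2)/2}\exp\{-\tfrac12\operatorname{tr}(KD)\},\qquad K\in P_{\mathcal G}.$$
We write $E_{\delta,D}(K)$ for its mean. Given $n$ observations with scatter matrix $S$, their estimate of $K$ is $E_{\delta+n,D+S}(K)$.

One would expect more dispersed data to give a smaller estimated precision. This is so in the saturated model, where $E_{\delta,D}(K)=(\delta+p-1)D^{-1}$. But the formulas of Massam, Li and Gao show that it can fail. For their star with eight leaves of one colour and $\delta=100$, increasing $D$ from $I$ to $I+\mathbf 1\mathbf 1^t$ *raises* the mean precision of the centre from $108$ to about $186$. Which coloured graphs are free of this behaviour?

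We answer this for every $\delta\geq2$. For any one $\delta>2$, the mean is decreasing in $D$ exactly when $L_{\mathcal G}$ is closed under squaring, that is, when it is a Jordan algebra. These are the models that are linear in both the covariance and its inverse, studied by Jensen [1988]. For $\delta=2$, the condition is that $P_{\mathcal G}$ be a symmetric cone. Explicit normalizing constants are available only for special classes of colourings (see Graczyk et al. [2022] and Chojecki et al. [2026]), and the proofs of these two results do not use them.

The closest earlier work is in the geometry of cones. When $\delta=2$, the mean is, up to a constant, Vinberg's $*$-map of the dual cone. Kai [2008] proved that a homogeneous cone is symmetric if and only if its $*$-map and the inverse of that map both reverse the order. Walsh [2018] proved that any proper cone carrying a bijection that is homogeneous of degree $-1$ and reverses the order in both directions is symmetric. Infinite-dimensional versions are due to Lemmens et al. [2025] and Roelands and Tiersma [2025].

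A two-sided hypothesis makes minus the derivative of the map a linear isomorphism of cones, and this is the starting point of Walsh's proof. Our question supplies only one direction. We show that one direction suffices for the $*$-map of every semialgebraic cone. This class contains all homogeneous cones, by Chua [2003].

In Section 3, we compare rates of decay of the normalizing constant and deduce a spectral decomposition on an open part of the dual cone. The dimension count there borrows from Terracini's lemma and the study of secant defects in Zak [1993]. The characterizations are proved in Section 4. In Section 5, we use the two stars of Massam, Li and Gao to show that the threshold is sharp and to measure the failure of monotonicity.

## 2 Preliminaries

Let $L$ be a Euclidean space of dimension $N$. Let $C\subset L$ be a nonempty open convex cone which is proper, meaning that $\bar C$ contains no line. Its open dual is
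$$\Omega=\{\theta\in L\mid \langle\theta,x\rangle>0\ \text{ for all }x\in\bar C\setminus\{0\}\}.$$
We treat two cases together.

**(A)** $L$ is a space of symmetric $p\times p$ matrices containing $I$, with the trace inner product, and $C$ is the set of its positive definite elements. We set $s=(\delta-2)/2\ge0$ and $w(x)=|x|^s$. This covers every coloured graph.

**(B)** The boundary $\partial C$ is a $C^\infty$ hypersurface near each point of a dense subset of $\partial C$. We set $s=0$ and $w=1$.

The smoothness condition in (B) holds for every semialgebraic cone, by stratification [Bochnak et al., 1998, Section 9.1]. It therefore also holds in (A).

For $\theta\in\Omega$, let
$$\varphi(\theta)=\int_Cw(x)e^{-\langle\theta,x\rangle}dx,\qquad k=\log\varphi,\qquad m=-\nabla k .$$
The function $\varphi$ is analytic and homogeneous of degree $-\alpha$, where $\alpha=N+ps$ in (A) and $\alpha=N$ in (B). The corresponding distribution has mean $m(\theta)$ and positive definite covariance $k''(\theta)$. Euler's identity gives $\langle\theta,m(\theta)\rangle=\alpha$.

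The condition we study is
$$k''(\theta)(a,b)\ge0\qquad\text{for all }\theta\in\Omega,\ a,b\in\bar\Omega. \tag{M}$$
Equivalently, $m$ is order-reversing: $m(\theta)-m(\theta+a)\in\bar C$ for all $\theta\in\Omega$ and $a\in\bar\Omega$. When $s=0$, $m$ is the $*$-map of $\Omega$.

In case (A), let $\pi$ be the orthogonal projection of symmetric matrices onto $L$, so that $E_{\delta,D}(K)=m(\pi(D)/2)$. We write $\preceq$ for the Loewner order.

**Proposition 2.1.** *In case (A), $\bar\Omega=\{\pi(A)\mid A\succeq0\}$ and $\Omega=\{\pi(D)\mid D\succ0\}$. Each of the following is equivalent to (M).*

1. *$E_{\delta,D'}(K)\preceq E_{\delta,D}(K)$ whenever $0\prec D\preceq D'$.*
2. *$\operatorname{Cov}_{\delta,D}(u^tKu,\,v^tKv)\ge0$ for all $D\succ0$ and $u,v\in\mathbb R^p$.*

**Proof.** Since $I\in L$, the projection preserves traces, so $\{\pi(A)\mid A\succeq 0\}$ is closed. Its closed dual in $L$ is $\bar C$, and it therefore equals $\bar\Omega$. The description of $\Omega$ follows because $\theta\in\Omega$ if and only if $\theta-\varepsilon I\in\bar\Omega$ for some $\varepsilon>0$.

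Thus $\bar\Omega$ is generated by the elements $\pi(uu^t)$, and (2) is the same as (M). The derivative of $u^tE_{\delta,D}(K)u$ in the direction $vv^t$ is $-\frac12\operatorname{Cov}_{\delta,D}(u^tKu,v^tKv)$, so (1) and (2) are equivalent. ∎

We say that the mean is *monotone* when (1) holds. The proposition and its proof remain valid for $\delta<2$, provided $\varphi$ is finite.

A cone is *symmetric* if its linear automorphisms act transitively and it is self-dual for some inner product. A *Euclidean Jordan algebra* is a commutative unital real algebra with an inner product, in which each multiplication operator $M_\xi$ is self-adjoint and commutes with $M_{\xi^2}$. We use two facts about such algebras in finite dimension [Faraut and Korányi, 1994, Chapter III]:

- every element is a real combination of nonzero orthogonal idempotents which sum to the unit;
- the elements for which all the coefficients are positive form a symmetric cone.

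## 3 Consequences of monotonicity: a spectral decomposition

In this section $N\ge2$. Statements about kernels and determinants refer to case (A), and are to be omitted in case (B).

### 3.1 The normals to the cone

At a smooth point $x\in\partial C$, let $\nu(x)$ be the inward unit normal. The elements of $\bar\Omega$ orthogonal to $x$ are exactly the nonnegative multiples of $\nu(x)$.

Call $x$ *regular* if $d\nu$ has constant rank $r(x)$ near $x$. Since rank is lower semicontinuous, the regular points form a dense open subset of $\partial C$. For regular $x$, put
$$T(x)=\mathbb R\nu(x)\oplus\operatorname{Im}d\nu_x,\qquad \kappa(x)=\dim\ker x,\qquad \lambda(x)=1+\frac{r(x)}2+s\,\kappa(x).$$

**Lemma 3.1.** *Every element of $\Omega$ is a positive combination of normals at regular points. In case (A), for $x$ regular and $u\neq0$, we have $u\in\ker x$ if and only if $\pi(uu^t)$ is a positive multiple of $\nu(x)$.*

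**Proof.** Let $y\notin\bar C$. The open set $\{(1-t)y+te\mid e\in C,\ 0<t<1\}$ meets $\partial C$, so it contains a regular point $x$. From $\langle\nu(x),x\rangle=0$ and $\langle\nu(x),e\rangle>0$, we get $\langle\nu(x),y\rangle<0$. Hence the convex cone generated by these normals has closed dual $\bar C$. Its closure is then $\bar\Omega$, and by convexity it contains $\Omega$.

For the second statement, $\pi(uu^t)$ is a nonzero element of $\bar\Omega$ whose inner product with $x$ is $u^txu$. ∎

### 3.2 The decay of the normalizing constant

Fix $\theta\in\Omega$. Below, $c$ denotes a positive constant which does not depend on $t$ and may change from line to line.

**Lemma 3.2.** *Let $x_0$ be regular, and let $a$ be a positive multiple of $\nu(x_0)$. Then $\varphi(\theta+ta)\ge c\,t^{-\lambda(x_0)}$ for large $t$.*

**Proof.** Write $r=r(x_0)$ and $\kappa=\kappa(x_0)$. By the constant rank theorem, $\partial C$ has a local parametrization $x(\xi,\xi')$, with $\xi\in\mathbb R^r$, $\xi'\in\mathbb R^{N-1-r}$ and $x(0,0)=x_0$, in which $\nu$ depends only on $\xi$. The smooth function $\langle a,x(\xi,\xi')\rangle$ is nonnegative and vanishes when $\xi=0$. It is therefore $O(\|\xi\|^2)$.

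Fix $e\in C$, with $e=I$ in case (A). The map $(\xi,\xi',\eta)\mapsto x(\xi,\xi')+\eta e$ is a diffeomorphism near the origin. For a small fixed $\varepsilon>0$, the image of
$$\|\xi\|\le\varepsilon t^{-1/2},\qquad\|\xi'\|\le\varepsilon,\qquad \frac{\varepsilon}{2t}\le\eta\le\frac\varepsilon t$$
lies in $C$ and has volume at least $c\,t^{-1-r/2}$. On this image, $\langle\theta+ta,\cdot\rangle$ is bounded uniformly in $t$. The determinant there is at least $c\,t^{-\kappa}$, because $x(\xi,\xi')\succeq0$ has $p-\kappa$ eigenvalues bounded away from zero. Integrating over the image gives the result. ∎

For $b\in\bar\Omega$, define the linear space
$$H(b)=\{z\in L\mid b\pm\varepsilon z\in\bar\Omega\ \text{ for some }\varepsilon>0\}.$$
We have $H(0)=\{0\}$. If $a$ and $b-a$ both lie in $\bar\Omega$, then $a\in H(b)$. For fixed $a_i\in\bar\Omega$, the space $H(\sum t_ia_i)$ is the same for all positive $t_i$.

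**Lemma 3.3.** *Let $x_i$ be finitely many regular points, and let $a_i$ be a positive multiple of $\nu(x_i)$. Put $b=\sum a_i$, $T=\sum T(x_i)$ and $U=\sum\ker x_i$. Then, for large $t$,*
$$\varphi(\theta+tb)\le c\,t^{-\frac12(\dim H(b)+\dim T)-s\dim U}.$$

**Proof.** By homogeneity,
$$\varphi(\theta+tb)=\Gamma(\alpha+1)\int_{B_t}w(x)\,dx,\qquad B_t=\{x\in C\mid\langle\theta+tb,x\rangle\le1\}.$$
The sets $B_t$ lie in a fixed bounded set, and $0\le\langle a_i,x\rangle\le\langle b,x\rangle\le1/t$ on $B_t$. The estimates below are uniform in $x\in B_t$.

For $z\in H(b)$, the definition gives $\langle z,x\rangle=O(t^{-1})$.

For $z\in\operatorname{Im}d\nu_{x_i}$, there is a curve $\nu(x_i)+\tau z+O(\tau^2)$ in $\bar\Omega$. Its inner product with $x$ is nonnegative. Taking $\tau=\pm t^{-1/2}$ gives $\langle z,x\rangle=O(t^{-1/2})$. This bound then holds for every $z\in T$.

Choose a basis of $L$ adapted to $H(b)\subset H(b)+T\subset L$. The two bounds show that
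$$\operatorname{vol}(B_t)\le c\,t^{-\frac12(\dim H(b)+\dim(H(b)+T))}.$$

Finally, Lemma 3.1 gives $\|x^{1/2}u\|=O(t^{-1/2})$ for $u\in\ker x_i$, and hence for $u\in U$. Hadamard's inequality, in an orthonormal basis adapted to $U$, gives $|x|=O(t^{-\dim U})$. ∎

### 3.3 Frames

Let $d$ be the least number of normals at regular points that have a positive combination in $\Omega$. It exists by Lemma 3.1. Choose $d$ such normals. All their positive combinations lie in $\Omega$, and this remains true when the regular points are moved slightly.

By the constant rank theorem, the positive multiples of the normals near the $i$th point form a smooth submanifold $Z_i\subset\bar\Omega$ of dimension $r_i+1$. Its tangent space at a multiple of $\nu(x)$ is $T(x)$.

We call $a=(a_1,\dots,a_d)\in Z_1\times\dots\times Z_d$ a *frame*. We write $T_i$, $U_i$, $\kappa_i$, $\lambda_i$ for $T(x_i)$, $\ker x_i$, $\kappa(x_i)$, $\lambda(x_i)$, where $x_i$ is a point in the $i$th neighbourhood with normal proportional to $a_i$. By Lemma 3.1, $U_i$ does not depend on the choice of $x_i$. For $J\subset\{1,\dots,d\}$, put
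$$b_J=\sum_{i\in J}a_i,\qquad H_J=H(b_J),\qquad T_J=\sum_{i\in J}T_i,\qquad R_J=\Big\{z\in\prod_{i\in J}T_i\ \Big|\ \sum_{i\in J} z_i=0\Big\}.$$

Each $\dim T_J$ is lower semicontinuous and is unchanged when the $a_i$ are rescaled. We replace the $Z_i$ by smaller open subcones on which all these dimensions are constant. The addition map on $\prod_{i\in J}Z_i$ then has constant rank. Consequently
$$\mathcal F_J(a)=\Big\{a'\in\prod_{i\in J}Z_i\ \Big|\ \sum_{i\in J}a_i'=b_J\Big\}$$
is a manifold, with tangent space $R_J$ at $(a_i)_{i\in J}$.

**Lemma 3.4.** *For every frame, the following hold.*

1. *There are $y_1,\dots,y_d\in\bar C$ with $\langle y_i,a_i\rangle=1$ and $y_i\perp T_l$ for $l\ne i$.*
2. *If $z\in R_J$, then each $z_i$ lies in $H_J$ and is orthogonal to all of $y_1,\dots,y_d$.*
3. *In case (A), the form $y_i$ is positive definite on $U_i$, and $y_iU_l=0$ for $l\neq i$. In particular, the sum of the $U_i$ is direct.*

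**Proof.** (1) By minimality of $d$, $\sum_{l\ne i}a_l\notin\Omega$. So some nonzero $y_i\in\bar C$ is orthogonal to every $a_l$ with $l\ne i$. The full sum lies in $\Omega$, so $\langle y_i,a_i\rangle>0$ and we may normalize. For $l\neq i$, the function $\langle y_i,\cdot\rangle$ attains its minimum on $Z_l$ at $a_l$. Hence $y_i\perp T_l$.

(2) Take a curve $a(\tau)$ in $\mathcal F_J(a)$ through $(a_i)_{i\in J}$ with velocity $z$. Both $a_i(\tau)$ and $b_J-a_i(\tau)$ lie in $\bar\Omega$. So $a_i(\tau)\in H_J$, and therefore $z_i\in H_J$. The orthogonality follows from (1) and $\sum z_i=0$.

(3) The first two claims follow from (1), Lemma 3.1 and $y_i\succeq0$. If $\sum u_l=0$ with $u_l\in U_l$, then $y_iu_i=0$, so $u_i=0$. ∎

We now bring in (M). Integrating it gives $k(\theta+a+b)+k(\theta)\ge k(\theta+a)+k(\theta+b)$ for $a,b\in\bar\Omega$. By induction,
$$\frac{\varphi(\theta+tb_J)}{\varphi(\theta)}\ \ge\ \prod_{i\in J}\frac{\varphi(\theta+ta_i)}{\varphi(\theta)}.$$
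Let $t\to\infty$ and compare exponents using Lemmas 3.2 and 3.3. The terms in $s$ cancel by Lemma 3.4(3), which leaves $\dim H_J+\dim T_J\le\sum_{i\in J}(r_i+2)$. Since $\dim R_J=\sum_{i\in J}(r_i+1)-\dim T_J$, this reads
$$\dim H_J\le|J|+\dim R_J. \tag{3.1}$$

Consider the map
$$\Psi_J:(0,\infty)^J\times\mathcal F_J(a)\to H_J,\qquad \Psi_J(t,a')=\sum_{i\in J}t_ia_i'.$$
Its differential at $(t,a)$ is
$$\Lambda_{J,t}:\mathbb R^J\times R_J\to H_J,\qquad\Lambda_{J,t}(\tau,z)=\sum_{i\in J}\tau_ia_i+\sum_{i\in J}t_iz_i.$$
By Lemma 3.4,
$$\langle y_i,\Lambda_{J,t}(\tau,z)\rangle=\tau_i\qquad(i\in J). \tag{3.2}$$
The next proposition is the main step.

**Proposition 3.1.** *Assume (M). For every frame and every $J$:*

1. *$\Lambda_{J,t}$ is bijective whenever the $t_i$ are positive and distinct;*
2. *$T_l\cap H_J=\{0\}$ for $l\notin J$.*

**Proof.** We use induction on $|J|$. Both statements are trivial when $J$ is empty. Otherwise fix distinct positive $t_i$, let $t_j$ be the smallest, and put $J'=J\setminus\{j\}$.

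(1) Suppose that $\Lambda_{J,t}(\tau,z)=0$. By (3.2), $\tau=0$. Since $\sum_{i\in J}z_i=0$, we get
$$\sum_{i\in J'}(t_i-t_j)z_i=0.$$
Lemma 3.4(2), applied to $J'$, gives $z_i\in H_{J'}$ for $i\in J'$. Hence $z_j=-\sum_{i\in J'}z_i$ lies in $T_j\cap H_{J'}$, which is zero by induction.

Now $(z_i)_{i\in J'}\in R_{J'}$ and $\sum_{i\in J'}t_iz_i=0$. By (1) for $J'$, all the $z_i$ vanish. So $\Lambda_{J,t}$ is injective, and (3.1) makes it bijective.

(2) Let $\zeta\in T_l\cap H_J$. By (1) and the inverse function theorem, for small $\varepsilon$ of either sign we can write
$$\sum_{i\in J}t_ia_i+\varepsilon\zeta=\sum_{i\in J}t_i'a_i', \tag{3.3}$$
where $a'\in\mathcal F_J(a)$ and $t'_j$ is still the smallest coefficient.

Complete $a'$ to a frame by setting $a_i'=a_i$ for $i\notin J$. Let $y_j'$ be the vector given by Lemma 3.4(1) for this frame. Since $a_l'=a_l$, we have $y_j'\perp\zeta$. Also $\langle y_j',b_J\rangle=1$. The inner product of (3.3) with $y_j'$ therefore gives
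$$t_j'=\sum_{i\in J}t_i\langle y_j',a_i\rangle\ \ge\ t_j\langle y_j',b_J\rangle=t_j.$$
So $t_i'\ge t_j$ for all $i\in J$. Subtracting $t_jb_J$ from (3.3), we obtain
$$\sum_{i\in J'}(t_i-t_j)a_i+\varepsilon\zeta=\sum_{i\in J}(t_i'-t_j)a_i'\ \in\ \bar\Omega.$$
As this holds for both signs of $\varepsilon$, $\zeta\in H_{J'}$. By induction $T_l\cap H_{J'}=\{0\}$, so $\zeta=0$. ∎

Fix one frame, and let $\theta_0\in\Omega$ be its sum. Let $\mathcal F$ be the manifold of all frames with sum $\theta_0$.

**Theorem 3.1.** *Assume (M), in case (A) or (B). Then the set*
$$W=\Big\{\sum_{i=1}^dt_ia_i\ \Big|\ a\in\mathcal F,\ \ t_i>0\text{ distinct}\Big\}$$
*is open in $L$. For every $a\in\mathcal F$ and all $t_i>0$,*
$$k\Big(\sum_{i=1}^d t_ia_i\Big)=k(\theta_0)-\sum_{i=1}^d\lambda_i\log t_i. \tag{3.4}$$
*If $s>0$, then also $\mathbb R^p=U_1\oplus\dots\oplus U_d$.*

**Proof.** Take $J=\{1,\dots,d\}$, so that $H_J=L$. Proposition 3.1(1) shows that $W$ is open, that $T_J=L$, and that $N=d+\dim R_J$. The last two facts give $\sum(1+r_i/2)=N$. By Lemma 3.4(3),
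$$\sum_i\lambda_i=N+s\sum_i\kappa_i\le\alpha. \tag{3.5}$$

Put $\theta_t=\sum t_ia_i$ and $g_i(t)=-t_i\,\partial k(\theta_t)/\partial t_i$. By (M), $g_i$ is nonincreasing in each $t_l$ with $l\ne i$. Being homogeneous of degree zero, it is nondecreasing in $t_i$. Hence $\varphi(\theta_t+\tau a_i)=O(\tau^{-g_i(t)})$ as $\tau\to\infty$, and Lemma 3.2 gives $g_i(t)\le\lambda_i$.

On the other hand, $\sum g_i(t)=\alpha$ by Euler's identity. So $g_i\equiv\lambda_i$, which gives (3.4), and equality holds in (3.5). If $s>0$, this equality says that $\sum\kappa_i=p$. ∎

## 4 The models with a monotone mean

### 4.1 The case $\delta>2$

**Theorem 4.1.** *Let $L$ be a linear space of symmetric $p\times p$ matrices containing $I$, such as $L_{\mathcal G}$, and fix $\delta>2$. The following are equivalent.*

1. *$E_{\delta,D'}(K)\preceq E_{\delta,D}(K)$ whenever $0\prec D\preceq D'$.*
2. *$\operatorname{Cov}_{\delta,D}(u^tKu,v^tKv)\ge0$ for all $D\succ0$ and $u,v\in\mathbb R^p$.*
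3. *$K^2\in L$ for every $K\in L$.*

**Proof.** By Proposition 2.1, (1) and (2) are both equivalent to (M). We will use a standard fact. A space of symmetric matrices which contains $I$ and is closed under squaring contains $XYX$ whenever it contains $X$ and $Y$. It also contains all polynomials in $X$, and hence all spectral functions of $X$.

Assume (M). If $N=1$, then $L=\mathbb RI$ and (3) holds. Otherwise take $a\in\mathcal F$, and in each $U_i$ choose a basis $u_{i1},\dots,u_{i\kappa_i}$ which is orthonormal for the form $y_i$. By Theorem 3.1, these vectors are the columns of an invertible matrix $P$. By Lemma 3.4(3), $P^ty_iP$ is the coordinate projection onto the $i$th block. By Lemma 3.1, $\pi(u_{ij}u_{ij}^t)$ is a multiple of $a_i$, and its inner product with $y_i$ shows that it equals $a_i$.

For $t_i>0$, put $K_t=\sum_i(\kappa_i/t_i)\,y_i\in C$. Then
$$\pi(K_t^{-1})=\sum_i\frac{t_i}{\kappa_i}\sum_{j}\pi(u_{ij}u_{ij}^t)=\sum_it_ia_i.$$
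The map $K\mapsto\pi(K^{-1})$ is the gradient of the strictly concave function $\log|K|$ on $C$, so it is continuous and injective. This has two consequences. First, $K_0=\sum\kappa_iy_i$ is the same for every frame in $\mathcal F$. Second, the inverse image of $W$ is a nonempty open subset of $L$ consisting of matrices $K_t$.

For these matrices, the block form gives
$$K_tK_0^{-1}K_t=\sum_i\frac{\kappa_i}{t_i^2}\,y_i\in L.$$
The condition $KK_0^{-1}K\in L$ is polynomial in $K$, so it holds for all $K\in L$. Thus $L'=K_0^{-1/2}LK_0^{-1/2}$ contains $I$ and is closed under squaring.

Since $I\in L$, the space $L'$ contains $K_0^{-1}$, and hence $K_0$. For $K\in L$ and $X=K_0^{-1/2}KK_0^{-1/2}$, we get
$$K_0^{-1/2}K^2K_0^{-1/2}=XK_0X\in L'.$$
This proves (3).

The converse is the usual invariance argument for Wishart distributions. Assume (3). If $A\succeq0$, the negative part $B\succeq 0$ of $\pi(A)$ lies in $L$, and $0\le\langle A,B\rangle=\langle\pi(A),B\rangle=-\|B\|^2$. So $\pi$ preserves the Loewner order, and $\Omega=C$.

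The substitution $x\mapsto\theta^{-1/2}x\theta^{-1/2}$ gives $m(\theta)=\theta^{-1/2}Z\theta^{-1/2}$, where $Z=m(I)$. For each projection $Q\in L$, conjugation by $I-2Q$ preserves the distribution with parameter $I$. Hence $Z$ commutes with $Q$. Such projections span $L$, so
$$E_{\delta,D}(K)=2Z^{1/2}\pi(D)^{-1}Z^{1/2},$$
which is decreasing in $D$. ∎

Condition (3) can be read off the graph. Let $A_1,\dots,A_N$ be the $0$–$1$ matrices of the vertex and edge colour classes. Then (3) says that every $A_iA_j+A_jA_i$ is constant on each colour class and zero at the missing edges.

**Corollary 4.1.** *Fix $\delta>2$. If the coloured $G$-Wishart has a monotone mean, then $G$ is a disjoint union of complete graphs. For the uncoloured $G$-Wishart, this condition is also sufficient.*

**Proof.** The adjacency matrix lies in $L_{\mathcal G}$. If its square does too, then any two vertices with a common neighbour are adjacent. Conversely, a full space of block diagonal symmetric matrices is closed under squaring. ∎

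In particular, for $\delta>2$ none of the five graphs in Figure 1 of Massam, Li and Gao [2015] has a monotone mean. Four of them are connected and not complete. For their triangle, the constraint $K_{13}=K_{23}$ is not preserved by squaring.

The failure occurs for actual samples, whatever conjugate prior is used.

**Corollary 4.2.** *Suppose that $L_{\mathcal G}$ is not closed under squaring. Fix $D_0\succ0$, $\delta_0$ and a sample size $n\ge p$ with $\delta_0+n>2$. Then there are two samples of size $n$, with scatter matrices $S\preceq S'$, and a vector $u$ such that*
$$u^tE_{\delta_0+n,\,D_0+S'}(K)\,u\ >\ u^tE_{\delta_0+n,\,D_0+S}(K)\,u.$$

**Proof.** Take $D\preceq D'$ violating Theorem 4.1(1) for $\delta=\delta_0+n$. For large $\tau$, the matrices $S=\tau D-D_0$ and $S'=\tau D'-D_0$ are positive definite, so they are scatter matrices of samples of size $n$. The claim follows because the mean is homogeneous of degree $-1$. ∎

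### 4.2 The case $\delta=2$ and Vinberg's $*$-map

**Theorem 4.2.** *Let $C$ be a proper open convex cone in finite dimension, with dual $\Omega$. Suppose that $\partial C$ is $C^\infty$ on a dense relatively open subset, as is the case when $C$ or $\Omega$ is semialgebraic. Then the $*$-map of $\Omega$ is order-reversing if and only if $\Omega$, or equivalently $C$, is symmetric.*

*In particular, the coloured $G$-Wishart with $\delta=2$ has a monotone mean if and only if $P_{\mathcal G}$ is a symmetric cone.*

**Proof.** The $*$-map of a symmetric cone is order-reversing [Kai, 2008]. For the converse, assume (M) with $s=0$. We may suppose that $N\ge2$.

Define homogeneous polynomials $q_j$ on $L$ by the Taylor expansion
$$k(\theta_0-\varepsilon\xi)=k(\theta_0)+\sum_{j\ge1}\frac{\varepsilon^j}{j}q_j(\xi).$$
The form $q_2$ is positive definite, and we let $(\cdot\mid\cdot)$ be the inner product with $(\xi\mid\xi)=q_2(\xi)$. Define a commutative product on $L$ by requiring $(\xi\circ\eta\mid\zeta)$ to be the symmetric trilinear form associated with $q_3$. Every multiplication operator $M_\xi$ is then self-adjoint.

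Let $a\in\mathcal F$ and $\xi=\sum t_ia_i$. By (3.4),
$$q_j(\xi)=\sum_i\lambda_it_i^{\,j}.$$
The numbers $\lambda_i=1+r_i/2$ do not depend on the frame. Differentiate this identity with respect to $(t,a)$. By Proposition 3.1(1) and (3.2),
$$dq_j(\xi)=j\sum_i\lambda_it_i^{\,j-1}\langle y_i,\cdot\rangle.$$
This holds for distinct positive $t_i$, and then for all real $t_i$ because both sides are polynomial in $t$.

The case $j=2$ gives $(a_i\mid\cdot)=\lambda_i\langle y_i,\cdot\rangle$. The case $j=3$ then gives $\xi\circ\xi=\sum t_i^2a_i$. So the $a_i$ are orthogonal idempotents with sum $\theta_0$. Writing $\xi^{j+1}=\xi\circ\xi^j$, we obtain
$$\theta_0\circ\xi=\xi,\qquad\xi^2\circ\xi^2=\xi\circ(\xi\circ\xi^2),\qquad q_j(\xi)=(\theta_0\mid\xi^j). \tag{4.1}$$
These polynomial identities hold on the open set $W$, and hence on $L$.

The passage from the second identity to the Jordan identity is classical (compare Jordan et al. [1934]). Differentiating it gives
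$$4M_{\xi^2}M_\xi=M_{\xi^3}+M_\xi M_{\xi^2}+2M_\xi^3.$$
Subtracting the adjoint equation gives $5(M_{\xi^2}M_\xi-M_\xi M_{\xi^2})=0$. Thus $L$ is a Euclidean Jordan algebra with unit $\theta_0$.

It remains to identify its cone. Let $\xi=\sum\mu_ic_i$ be the spectral decomposition of any $\xi\in L$. By (4.1), for small $\varepsilon$,
$$k(\theta_0-\varepsilon\xi)=k(\theta_0)-\sum_i(c_i\mid c_i)\log(1-\varepsilon\mu_i).$$
The left side is analytic on the interval where $\theta_0-\varepsilon\xi\in\Omega$. The right side is analytic on the interval where all $1-\varepsilon\mu_i>0$. Each side tends to $+\infty$ at any finite endpoint of its own interval. For the left side, this follows from Fatou's lemma, since the integral defining $\varphi$ diverges on $\partial\Omega$.

The two intervals therefore coincide. Hence $\Omega$ is the symmetric cone of the algebra, and its dual $C$ is linearly isomorphic to it. ∎

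## 5 The mean of $K$ for two star graphs

We consider stars with $\ell\ge2$ leaves, so that $p=\ell+1$, and with all edges of different colours. The centre is vertex $0$. The proofs for this section are in Appendix 1.

### 5.1 All vertices in one colour class: the threshold

When all vertices have the same colour, $P_{\mathcal G}$ is a Lorentz cone, so it is symmetric. However, $L_{\mathcal G}$ is not closed under squaring. This graph thus separates Theorems 4.1 and 4.2, and for it we can treat every $\delta>0$.

**Proposition 5.1.** *For the star with $\ell\geq 2$ leaves and all vertices of one colour, and for $\delta>0$, the mean is monotone if and only if $\delta\le2$.*

So the hypothesis $\delta>2$ in Theorem 4.1 cannot be extended to any $\delta\in(0,2]$.

### 5.2 Leaves in one colour class: the size of the increase

**Proposition 5.2.** *For any coloured graph with $N$ colour classes, any $\delta\ge2$ and $0\prec D\preceq D'$,*
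$$E_{\delta,D'}(K)\ \preceq\ \Big(p+\frac{2(N-p)}{\delta}\Big)E_{\delta,D}(K).$$
*For the star whose leaves have one colour and whose centre has another,*
$$E_{\delta,I}(K_{00})=\ell+\delta,\qquad E_{\delta,\,I+\mathbf 1\mathbf 1^t}(K_{00})=\frac{(\ell+3)\delta+2\ell+2}{6}.$$

As $\delta\to\infty$, the upper bound tends to $p$, and the ratio for the star tends to $(p+2)/6$. For large samples, the worst possible increase over coloured graphs on $p$ vertices is therefore of exact order $p$.

*Remark 1.* For $0<\delta<2$, the proof of Proposition 5.1 shows that $k''(\theta)$ can send a boundary point of $\Omega$ into the open cone $C$. The inverse of $m$ is then not order-reversing, although $m$ is. So (M) is strictly weaker than the two-sided condition of Kai and Walsh, even among means of coloured $G$-Wishart distributions.

*Remark 2.* We have not classified the coloured graphs with a monotone mean for $\delta<2$. This range does not arise for a posterior with $\delta_0>0$ and $n\ge2$. We also do not know whether the smoothness assumption can be removed from Theorem 4.2.

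## Appendix 1

### Proofs of Section 5

**Proof of Proposition 5.1.** For $\delta>2$ we apply Corollary 4.1, and for $\delta=2$ we apply Theorem 4.2. Let $0<\delta<2$.

Take the coordinates $\xi_0=\frac12\operatorname{tr}D$ and $\xi=(D_{01},\dots,D_{0\ell})$ on the dual cone, which becomes $\{\xi_0>\|\xi\|\}$. Put $\alpha=(\ell+1)\delta/2$ and $\gamma=(\ell+\delta)/2$. Theorem 4.3 of Massam, Li and Gao [2015] gives
$$\varphi\ \propto\ \xi_0^{-\alpha}\;{}_2F_1\Big(\frac\alpha2,\frac{\alpha+1}2;\gamma;\frac{\|\xi\|^2}{\xi_0^2}\Big).$$
They state this on the smaller cone $\|\xi\|<2\xi_0/(\ell+1)$. By homogeneity the integral is finite on the whole dual cone, and the identity extends to it by analyticity.

Write $\tanh\rho=\|\xi\|/\xi_0$. Pfaff's transformation gives
$$\varphi\propto(\xi_0^2-\|\xi\|^2)^{-\alpha/2}F(\rho),\qquad F(\rho)={}_2F_1\Big(\frac\alpha2,\beta;\gamma;-\sinh^2\rho\Big),$$
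where
$$\beta=\gamma-\frac{\alpha+1}{2}=\frac{(\ell-1)(2-\delta)}4>0.$$
The function $F$ is positive, and the hypergeometric equation becomes
$$F''+(2\gamma-1)\coth\rho\;F'+2\alpha\beta F=0.$$
Let $h=-F'/F$. Then $h(0)=0$, $h'(0)=\alpha\beta/\gamma>0$, and
$$h''=\big(2h-(2\gamma-1)\coth\rho\big)h'+\frac{(2\gamma-1)h}{\sinh^2\rho}.$$
At a first positive zero of $h'$, we would have $h>0$ and so $h''>0$, which is impossible. Hence $h>0$ and $h'>0$ for $\rho>0$.

By scaling, rotation and continuity, it is enough to check (M) at $\theta=(\cosh\rho,\sinh\rho,0,\dots,0)$ with $\rho>0$. Write $\theta=e_++e_-$, where $e_\pm=\frac12e^{\pm\rho}(1,\pm1,0,\dots,0)$. Up to a constant,
$$k(t_+e_++t_-e_-)=-\frac\alpha2\log(t_+t_-)+\log F\Big(\rho+\frac12\log\frac{t_+}{t_-}\Big).$$
Put $Y=\alpha-h'/2$. The second derivatives at $\theta$ in the directions $e_\pm$ are
$$k_{++}=\frac{Y+h}2,\qquad k_{--}=\frac{Y-h}2,\qquad k_{+-}=\frac{h'}4.$$
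On the last $\ell-1$ coordinates, $k''(\theta)$ is $k_\perp=\alpha-h\coth\rho$ times the identity. The remaining mixed derivatives vanish by symmetry. Since $k''(\theta)$ is positive definite, $Y>h$ and $k_\perp>0$.

The extreme rays of the dual cone are generated by the vectors $a=x^2e_++y^2e_-+xy\,\omega$, where $x,y\ge0$ and $\omega$ is a unit vector in the last $\ell-1$ coordinates. For two such vectors $a$ and $\tilde a$, the arithmetic–geometric mean inequality gives
$$k''(\theta)(a,\tilde a)\ \ge\ \big(2\sqrt{k_{++}k_{--}}+2k_{+-}-k_\perp\big)\,xy\tilde x\tilde y.$$
The factor in parentheses is
$$\sqrt{Y^2-h^2}-Y+h\coth\rho\ \ge\ h(\coth\rho-1)\ \ge\ 0.$$
This proves (M).

Finally, $k''(\theta)(e_+,a)=x^2k_{++}+y^2k_{+-}>0$ for every nonzero such $a$. This is the claim made in Remark 1. ∎

**Proof of Proposition 5.2.** Let $\theta=\pi(D)/2$ and $X=E_{\delta,D'}(K)\in C$. Fix $u\ne0$, and put $A=u^tKu$ and $B=u^tXu$. For $K\in C$ and $\varepsilon>0$,
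$$\frac{|K+\varepsilon X|}{|K|}\ \ge\ 1+\varepsilon\operatorname{tr}(K^{-1}X)\ \ge\ 1+\frac{\varepsilon B}{A}.$$
Since $s\ge0$, Bernoulli's inequality gives
$$(A+\varepsilon B)\,|K+\varepsilon X|^s\ \ge\ \big(A+(1+s)\varepsilon B\big)|K|^s.$$
Restrict the integral defining $E_{\delta,D}(A)$ to the subset $C+\varepsilon X$ of $C$, and translate. This yields
$$e^{\varepsilon\langle\theta,X\rangle}E_{\delta,D}(A)\ \ge\ E_{\delta,D}(A)+(1+s)\varepsilon B.$$
Letting $\varepsilon\to0$, we get $(1+s)B\le\langle\theta,X\rangle E_{\delta,D}(A)$. By Euler's identity, $\langle\theta,X\rangle\le\frac12\operatorname{tr}(D'X)=\alpha$. The bound follows, since $\alpha/(1+s)=p+2(N-p)/\delta$.

For the star, let $a'=D_{00}$ and $b'=(D_{01},\dots,D_{0\ell})$, and let $c'$ be the average of $D_{11},\dots,D_{\ell\ell}$. By Theorem 4.2 of Massam, Li and Gao [2015], the normalizing constant is proportional to
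$$(a')^{(\delta-2)(\ell-1)/2}\,\big(\ell a'c'-\|b'\|^2\big)^{-(\delta-1)\ell/2-1}.$$
Applying $-2\,\partial/\partial a'$ to its logarithm gives
$$E_{\delta,D}(K_{00})=\frac{\big((\delta-1)\ell+2\big)\,\ell c'}{\ell a'c'-\|b'\|^2}-\frac{(\delta-2)(\ell-1)}{a'}.$$
The two stated values correspond to $(a',c',\|b'\|^2)=(1,1,0)$ and $(2,2,\ell)$. ∎

## References

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chojecki, A., Graczyk, P., Ishi, H. and Kołodziejek, B. (2026). A new class of colored Gaussian graphical models with explicit normalizing constants. arXiv:2601.16945.

Chua, C. B. (2003). Relating homogeneous cones and positive definite cones via T-algebras. *SIAM J. Optim.* 14.

Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones*. Oxford University Press.

Graczyk, P., Ishi, H., Kołodziejek, B. and Massam, H. (2022). Model selection in the space of Gaussian models invariant by symmetry. *Ann. Statist.* 50.

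Højsgaard, S. and Lauritzen, S. L. (2008). Graphical Gaussian models with edge and vertex symmetries. *J. R. Stat. Soc. B* 70.

Jensen, S. T. (1988). Covariance hypotheses which are linear in both the covariance and the inverse covariance. *Ann. Statist.* 16.

Jordan, P., von Neumann, J. and Wigner, E. (1934). On an algebraic generalization of the quantum mechanical formalism. *Ann. of Math.* 35.

Kai, C. (2008). A characterization of symmetric cones by an order-reversing property of the pseudoinverse maps. *J. Math. Soc. Japan* 60.

Lemmens, B., Roelands, M. and Wortel, M. (2025). Infinite dimensional symmetric cones and gauge-reversing maps. arXiv:2504.12487.

Massam, H., Li, Q. and Gao, X. (2015). Bayesian precision matrix estimation for graphical Gaussian models with edge and vertex symmetries. arXiv:1506.04347.

Roelands, M. and Tiersma, S. (2025). An order-theoretic characterization of JB-algebras. arXiv:2507.09526.

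Walsh, C. (2018). Gauge-reversing maps on cones, and Hilbert and Thompson isometries. *Geom. Topol.* 22. arXiv:1312.7871.

Zak, F. L. (1993). *Tangents and Secants of Algebraic Varieties*. American Mathematical Society.
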